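\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\FH}{\mathfrak{H}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\innp}[1]{\langle#1\rangle}
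\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}
\title[A sharp Dini condition for Brownian innovations]{A Sharp Dini Condition for Brownian Innovations of Gaussian Processes Close to Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Gaussian processes on $[0,1]$ whose canonical Hilbert norm is equivalent to that of a fractional Brownian motion of index $H\in(0,1)$. We assume that the structure function, with its derivatives of order at most two in each variable, agrees with $|t-s|^{2H}$ up to a relative error $\omega(|t-s|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$. We prove that such a process has a Brownian innovation if $\int_0^1\omega(r)^q\,\dif r/r<\infty$, where $q=2$ for $H\ne\frac12$ and $q=4$ for $H=\frac12$. For every slowly varying $\omega$ for which the integral diverges, we construct a process in this class whose innovation has a singular bracket. We also determine which positive invertible Haar multipliers depending only on the generation admit a triangular factorization. This gives a concrete operator that admits none.
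\end{abstract}
\maketitle

\section{Introduction and main results}

Let $G$ be a centered Gaussian process with $G_0=0$. The Vasicek model with noise $G$ is
\begin{equation}\label{vasicek}
\dif X_t=(\alpha+\theta X_t)\dif t+\dif G_t,\qquad X_0=0.
\end{equation}
We work on the time interval $[0,1]$. An \emph{innovation} of $G$ is a continuous Gaussian martingale $M$, with $M_0=0$, such that $(M_s)_{s\le t}$ and $(G_s)_{s\le t}$ have the same closed linear span for every $t$. The two processes then generate the same filtration, and
\begin{equation}\label{volterra}
G_t=\int_0^t V(t,s)\,\dif M_s
\end{equation}
for a deterministic kernel $V$. We call the measure $\dif\langle M\rangle$ the \emph{clock}. The fractional Brownian motion (fBm) $B^H$ has a Brownian innovation \cite{DU,NVV}, and likelihood inference for \eqref{vasicek} with $G=B^H$ is built on this fact \cite{KLB}.

When the noise is known only through its covariance $R$, one usually turns to least squares \cite{EE} and compares $G$ with $B^H$ \cite{CZ}. Chen, Gao and Li \cite{CGL} treat seven noises. For three of them they express the difference between the inner products of the canonical Hilbert spaces $\FH$ of $G$ and $\FH_1$ of $B^H$ through $\partial_s\partial_t(R-R^B)$, where $R^B$ is the covariance of $B^H$. The limit theorem for least squares then passes from $B^H$ to $G$.

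We ask how accurate such a comparison must be for the Brownian innovation itself to pass from $B^H$ to $G$. In general a Gaussian process may need several martingales, with arbitrary clocks \cite{Cramer,Hida}. The known sufficient conditions are mainly of two kinds. The first uses an exact symmetry, such as self-similarity \cite{Yazigi} or stationarity of the increments \cite{Bes2}. The second requires a small perturbation. It includes equivalence in law \cite{Hitsuda,KO}, and the theorem of Gohberg and Krein \cite{GK} on perturbations whose singular values satisfy $\sum s_n/n<\infty$. Cai, Chigansky and Kleptsyna \cite{CCK} treat Brownian motion plus an independent process whose covariance density is $O(|t-s|^{-b})$, $b<1$, and point out that going beyond this condition is delicate.

Write
\[
\sigma^2(s,t)=\E\big[(G_t-G_s)^2\big],\qquad \Phi(s,t)=\sigma^2(s,t)-|t-s|^{2H}.
\]
Thus $\partial_s\partial_t\Phi=-2\partial_s\partial_t(R-R^B)$ off the diagonal. A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$. It is \emph{slowly varying} if $\omega(r/2)/\omega(r)\to1$ as $r\to0$. Put $n_H=1$ if $H<\frac12$ and $n_H=2$ if $H\ge\frac12$.

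\begin{hyp}\label{hypE}
There is $C$ such that $C^{-1}\norm{f}_{\FH_1}\le\norm{f}_{\FH}\le C\norm{f}_{\FH_1}$ for all step functions $f$ on $[0,1]$.
\end{hyp}

\begin{hyp}\label{hypD}
The derivatives of $\Phi$ of order at most $n_H$ in each variable exist and are continuous on $\{0<s<t<1\}$. There is $\beta\in(H,1]$ such that, for every $c>0$,
\begin{equation}\label{Dbound}
|\partial_s^i\partial_t^j\Phi(s,t)|\le C_c\,\omega(t-s)\,(t-s)^{2H-i-j}\,(1+s^{\beta-i})
\end{equation}
whenever $0\le i,j\le n_H$, $0<s<t<1$ and $t\ge c$.
\end{hyp}

The last factor in \eqref{Dbound} and the dependence on $c$ allow a singularity at time zero, as in the first example below.

\begin{example}
The generalized sub-fractional and generalized fractional Brownian motions of \cite[Examples 1.5, 1.6]{CGL} satisfy Hypothesis~\ref{hypD} with $\omega(r)=r^{2-2H}$. For $H<\frac12$, the process of \cite[Example 1.7]{CGL} has $\Phi(s,t)=-\frac12|t^{2H}-s^{2H}|$ and satisfies it with $\omega(r)=r^{1-2H}$.
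\end{example}

\begin{example}\label{exmixed}
Let $\psi\in C^\infty(\R)$ be supported in $[0,3]$, with $\sum_{i\in\Z}\psi(x-i)^2\equiv1$. Let $L$ be a positive integer, $L\N=\{L,2L,\dots\}$ and $w_j=\omega(2^{-j})$. Define
\[
G_t=B^H_t+\sum_{j\in L\N}\sqrt{w_j}\,2^{-jH}\sum_{i\ge0}\xi_{ji}\,\psi(2^jt-i),
\]
where the $\xi_{ji}$ are standard normal variables, independent of each other and of $B^H$.
\end{example}

Our main result identifies the threshold. The critical exponent takes two values:
\[
q=\begin{cases}2,& H\ne\frac12,\\ 4,& H=\frac12.\end{cases}
\]

\begin{theorem}\label{main}
Let $H\in(0,1)$ and let $\omega$ be a modulus.
\begin{enumerate}
\item[(i)] Every process satisfying Hypotheses~\ref{hypE} and \ref{hypD} has an innovation.
\item[(ii)] If
\begin{equation}\label{dini}
\int_0^1\frac{\omega(r)^q}{r}\,\dif r<\infty,
\end{equation}
then every such process has a Brownian innovation.
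\item[(iii)] Suppose that $\omega$ is slowly varying and \eqref{dini} fails. Then $\psi$ and $L$ can be chosen so that the process of Example~\ref{exmixed} satisfies both hypotheses, with \eqref{Dbound} for derivatives of every order, and has a clock singular to Lebesgue measure. No Brownian motion is a martingale in the filtration of this process.
\end{enumerate}
\end{theorem}

For $\omega(r)=(\log(e/r))^{-b}$, the two hypotheses therefore guarantee a Brownian innovation exactly when $b>\frac12$ if $H\ne\frac12$, and exactly when $b>\frac14$ if $H=\frac12$.

The proof computes how the clock divides its mass between the two halves of a dyadic interval. To first order, the imbalance is a second difference of the variance of the fractional integral of $G$ of order $\frac12-H$. For $H=\frac12$ this is the variance of $G$, which is smooth by hypothesis, and the next order decides.

Square Dini conditions are known to govern absolute continuity for boundary values of quasiconformal maps \cite{Carleson} and for elliptic measure \cite{FJK}. Those results suggested the exponent $2$. The last step of our argument is the dichotomy of Kakutani \cite{Kakutani}.

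\begin{remark}
In case (ii), \eqref{volterra} holds with $M$ a Brownian motion, and $\one_{[0,t]}\mapsto V(t,\cdot)$ extends to a unitary map from $\FH$ onto $L^2[0,1]$. This is one inner product formula for the whole class.

The dichotomy is also visible in the model \eqref{vasicek}. If $\theta$ is known, observing $X$ up to time $t$ amounts to observing $\alpha s+G_s$ for $s\le t$. In the notation of Section~\ref{prelim}, the Fisher information for $\alpha$ is $\tau_y[0,t]$, where $y$ represents the functional $f\mapsto\int_0^1f$. This functional is bounded, because $s\mapsto s$ lies in the Cameron--Martin space of $B^H$. By Lemma~\ref{cyclic}, the information is absolutely continuous in $t$ in case (ii). In case (iii) it is continuous and nonconstant, with derivative zero almost everywhere.
\end{remark}

Our second result concerns the underlying problem in operator theory. A bounded positive invertible operator $A$ on $L^2[0,1]$ has a \emph{triangular factorization} if $A=S^*S$, where $S$ is bounded and invertible and $SL^2[0,t]=L^2[0,t]$ for all $t$. Larson \cite{Larson} proved that some such operators have no triangular factorization. Sakhnovich \cite{Sakh} proposed concrete examples, but Bessonov found an error in the argument \cite{Bes1} and proved that all positive bounded invertible Wiener--Hopf operators do factor \cite{Bes2}. He records in \cite{Bes2} that he knew of no concrete example, and we know of no later one.

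Let $\sD_j$ be the family of dyadic intervals $I=[a,b)\subset[0,1)$ of length $2^{-j}$. Let $I^-$ and $I^+$ be the left and right halves of $I$, and let $h_I=|I|^{-1/2}(\one_{I^-}-\one_{I^+})$.

\begin{theorem}\label{haar}
Let $0<\inf_j\lambda_j\le\sup_j\lambda_j<\infty$. Define $A$ on $L^2[0,1]$ by $A1=1$ and $Ah_I=\lambda_jh_I$ for $I\in\sD_j$, $j\ge0$. Then $A$ has a triangular factorization if and only if
\begin{equation}\label{haarcond}
\sum_{j\ge0}(\lambda_{j+1}-\lambda_j)^2<\infty.
\end{equation}
In particular, the operator with $(\lambda_j)=(1,2,1,2,\dots)$ has none.
\end{theorem}

\begin{remark}
The choice $\lambda_j=1+(-1)^j(j+2)^{-1/2}$ gives a compact perturbation of the identity with no triangular factorization.
\end{remark}

Section~\ref{prelim} reduces both theorems to questions about a spectral measure. Section~\ref{sechaar} proves Theorem~\ref{haar}, where this measure can be computed exactly. Section~\ref{secmain} proves Theorem~\ref{main}. All spaces are real, and $C$ denotes a positive constant that may change between occurrences.

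\section{Preliminary}\label{prelim}

The space $\FH$ is the completion of the step functions for the inner product $\innp{\one_{[0,s]},\one_{[0,t]}}_{\FH}=R(s,t)$. We write $G(f)$ for the Wiener integral. For a step function $f$, let $\nu_f$ be the derivative of its extension by zero, so that $\nu_{\one_{[0,t]}}=\delta_0-\delta_t$. Since $\nu_f$ has total mass zero, the inner product formula of \cite{Jolis,CGL} reads
\begin{equation}\label{inner}
\innp{f,g}_{\FH}=-\frac12\iint\sigma^2(s,t)\,\nu_f(\dif s)\,\nu_g(\dif t).
\end{equation}
Norms and inner products without a subscript are those of $L^2$. Functions on $[0,1]$ are extended by zero.

\subsection{The covariance operator and the clock}

Put $\gamma=H+\frac12$. For functions supported on a right half-line, let
\[
\cI^\gamma F(t)=\frac1{\Gamma(\gamma)}\int_{-\infty}^t(t-u)^{\gamma-1}F(u)\,\dif u,
\]
and let $\cD^\gamma$ be the inverse of $\cI^\gamma$. We use two known facts. First, by \cite{MVN}, there is $c_H>0$ such that
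\[
\bar U\one_{[0,t]}(u)=\frac{c_H}{\Gamma(\gamma)}\big[(t-u)_+^{\gamma-1}-(-u)_+^{\gamma-1}\big]
\]
defines an isometry $\bar U:\FH_1\to L^2(\R)$. Second, by \cite{DU}, the Cameron--Martin space of $B^H$ on $[0,1]$ is $\cI^\gamma L^2[0,1]$.

Let $Uf$ be the restriction of $\bar Uf$ to $[0,1]$. For $F\in L^2[0,1]$ and a step function $f$,
\begin{equation}\label{duality}
\innp{F,U\one_{[0,t]}}=c_H\cI^\gamma F(t),\qquad \innp{F,Uf}=-c_H\int\cI^\gamma F\,\dif\nu_f.
\end{equation}
By the second fact and the injectivity of $\cI^\gamma$, the adjoint $U^*$ is bijective. Hence $U:\FH_1\to L^2[0,1]$ is an isomorphism. By \eqref{duality}, it maps the closed span of $\{\one_{[0,s]}:s\le t\}$ onto $L^2[0,t]$. For $H=\frac12$ it is the identity.

Under Hypothesis~\ref{hypE}, define the bounded positive invertible operator $A=\Id+K$ on $L^2[0,1]$ by
\[
\innp{AUf,Ug}=\innp{f,g}_{\FH}.
\]
We identify $\FH$ with $L^2[0,1]$ under the norm $\norm{x}_A=\innp{Ax,x}^{1/2}$. Let $\Pi_t$ be the orthogonal projection onto $L^2[0,t]$ for this norm. The increasing family $(\Pi_t)$ is strongly continuous, so it defines a projection-valued measure $\Pi$ without atoms. Put
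\[
\tau_x(B)=\norm{\Pi(B)x}_A^2.
\]
A vector $x$ is \emph{cyclic} for a closed subspace if that subspace is the closed span of the vectors $\Pi(B)x$. The next lemma is standard; see \cite{Hida}.

\begin{lemma}\label{cyclic}
Let $x$ be cyclic for $\FH$. Then $M_t=G(U^{-1}\Pi_tx)$ is an innovation with clock $\tau_x$, and $\tau_y\ll\tau_x$ for every $y$.

If $\tau_x$ is equivalent to Lebesgue measure, then $G$ has a Brownian innovation and $A$ has a triangular factorization. If $\tau_x$ is singular, then $A$ has no triangular factorization, and no Brownian motion is a martingale in the filtration of $G$.
\end{lemma}

\begin{proof}
The map $\one_B\mapsto\Pi(B)x$ extends to a unitary operator from $L^2(\tau_x)$ onto $\FH$. It turns multiplication by $\one_{[0,t]}$ into $\Pi_t$. This proves the first assertion.

If $\tau_x$ is equivalent to Lebesgue measure, multiplication by the square root of its density yields a unitary $S:\FH\to L^2[0,1]$ with $SL^2[0,t]=L^2[0,t]$. Then $A=S^*S$, and $G(U^{-1}S^{-1}\one_{[0,t]})$ is a Brownian innovation.

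Conversely, a factorization $A=S^*S$ gives $\tau_x[0,t]=\int_0^t(Sx)^2$, which is impossible when $\tau_x$ is singular. Finally, $M$ is a deterministic time change of a Brownian motion. Every square integrable martingale in its filtration is therefore a constant plus a stochastic integral against $M$, and its bracket is absolutely continuous with respect to $\tau_x$.
\end{proof}

\subsection{A dyadic dichotomy}

Let $\tau$ be a finite nonatomic measure on a dyadic interval $Q$ that charges every dyadic subinterval. For dyadic $I\subset Q$, put
\begin{equation}\label{dI}
d_I=\frac{\tau(I^-)-\tau(I^+)}{\tau(I)}.
\end{equation}
We need the following form of Kakutani's dichotomy.

\begin{lemma}\label{kakutani}
If $\sum_k\max\{d_I^2:I\in\sD_k,\ I\subset Q\}<\infty$, then $\tau$ is equivalent to Lebesgue measure on $Q$. If $\sum_{I\ni t}d_I^2=\infty$ for every $t\in Q$, then $\tau$ is singular.
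\end{lemma}

\begin{proof}
Under normalized Lebesgue measure on $Q$, the functions $f_k=\sum_{I\in\sD_k}\tau(I)|I|^{-1}\one_I$ form a martingale. Its almost sure limit is the density of the absolutely continuous part of $\tau$. On the two halves of $I\in\sD_k$ we have $f_{k+1}=(1\pm d_I)f_k$.

The averages of $(1\pm d)^2$ and $(1\pm d)^{-1}$ over the sign are $1+d^2$ and $(1-d^2)^{-1}$. In the first case, $f_k$ is thus bounded in $L^2$ and $1/f_k$ is bounded in $L^1$. This gives equivalence.

The average of $(1\pm d)^{1/2}$ is at most $e^{-d^2/8}$. Hence
\[
f_k(t)^{1/2}\exp\Big(\frac18\sum_{I\ni t,\ |I|>2^{-k}}d_I^2\Big)
\]
is a nonnegative supermartingale and converges almost everywhere. In the second case this forces $f_k\to0$ almost everywhere.
\end{proof}

\section{Proof of Theorem~\ref{haar}}\label{sechaar}

We apply Section~\ref{prelim} with $H=\frac12$. The operator $A$ belongs to the midpoint displacement process
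\[
G_t=\xi t+\sum_{j\ge0}\sqrt{\lambda_j}\sum_{I\in\sD_j}\xi_I\int_0^th_I(s)\,\dif s,
\]
where $\xi$ and the $\xi_I$ are independent standard normal variables. Let $\mathcal H_t$ be the closed span of $(G_s)_{s\le t}$, and let $\E_t$ be the projection onto it. Put $M_t=\E_t\xi$. Since $\xi=G_1$, the variance of $M_t$ is $\tau[0,t]$, where $\tau=\tau_x$ and $x$ is the constant function $1$.

\emph{Step 1: the recursion.} For $I=[a,b)\in\sD_j$, put
\[
Z_I=G_b-\E_aG_b,\qquad \E Z_I^2=v_I|I|.
\]
Thus $Z_{[0,1)}=\xi$ and $v_{[0,1)}=1$. A variable $\xi_J$ with $J\subset I$ does not occur in $G_s$ for $s\notin(a,b)$. It is also a combination of the values of $G$ at the endpoints and the midpoint of $J$. Hence
\begin{equation}\label{haardec}
\mathcal H_b=\mathcal H_a\oplus\R Z_I\oplus\overline{\mathrm{span}}\{\xi_J:J\subset I\}.
\end{equation}
In particular $M_b-M_a=c_IZ_I$ for some $c_I\in\R$.

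Let $c$ be the midpoint of $I$. From $G_c=\frac12(G_a+G_b)+\frac12\sqrt{\lambda_j|I|}\,\xi_I$ we get
\begin{equation}\label{left}
Z_{I^-}=\tfrac12\big(Z_I+\sqrt{\lambda_j|I|}\,\xi_I\big).
\end{equation}
By \eqref{haardec} for $I^-$, the variable $\E_cZ_I$ is the projection of $Z_I$ onto $\R Z_{I^-}$. It carries the fraction $v_I/(v_I+\lambda_j)$ of the variance of $Z_I$. Moreover $Z_{I^+}=Z_I-\E_cZ_I$ and $M_c-M_a=c_I\E_cZ_I$. Therefore
\begin{equation}\label{means}
v_{I^-}=\frac{v_I+\lambda_j}2,\qquad v_{I^+}=\frac{2v_I\lambda_j}{v_I+\lambda_j},\qquad d_I=\frac{v_I-\lambda_j}{v_I+\lambda_j}.
\end{equation}

By induction, the $v_I$ stay in a compact subset of $(0,\infty)$ and $\tau(I)>0$ for every $I$. So $c_I\ne0$, and every $Z_I$ lies in the span of $M$. By \eqref{left}, so does every $\xi_I$. Thus $x$ is cyclic for $\FH$.

\emph{Step 2: the dichotomy.} Take any nested sequence $I_j\in\sD_j$, and put $e_j=v_{I_j}-\lambda_j$. By \eqref{means}, $|d_{I_j}|$ is comparable to $|e_j|$, and
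\[
e_{j+1}=\rho_je_j-(\lambda_{j+1}-\lambda_j),\qquad \rho_j\in\Big\{\frac12,\ \frac{\lambda_j}{v_{I_j}+\lambda_j}\Big\}.
\]
Here $0<\rho_j\le\rho<1$, with $\rho$ independent of the sequence. It follows that
\[
|e_j|\le\rho^j|1-\lambda_0|+\sum_{i<j}\rho^{j-1-i}|\lambda_{i+1}-\lambda_i|,\qquad |\lambda_{j+1}-\lambda_j|\le|e_j|+|e_{j+1}|.
\]
If \eqref{haarcond} holds, the first bound and Young's inequality give the first case of Lemma~\ref{kakutani}. If it fails, the second bound gives the second case. Lemma~\ref{cyclic} finishes the proof. \hfill$\Box$

\section{Proof of Theorem~\ref{main}}\label{secmain}

Subsection~\ref{subosc} turns Hypothesis~\ref{hypD} into an oscillation estimate for $K$. Subsection~\ref{subclock} derives from it an approximate version of \eqref{means}. Subsection~\ref{subex} treats Example~\ref{exmixed} and completes the proof.

\subsection{An oscillation estimate}\label{subosc}

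Put $\delta=(n_H-\gamma)/8$, so that $0<4\delta\le\frac12<\gamma$. For $l\ge0$ and $k\in\Z$, let
\[
\omega_l=\omega(\min\{1,2^{1-l}\}),\qquad \eps_k=2^{-\delta k}+\sum_{0\le l\le k}\omega_l2^{-\delta(k-l)}.
\]
Then $\eps_k\to0$ as $k\to\infty$, and
\begin{equation}\label{epsreg}
2^{\delta k}\eps_k\ \text{ is nondecreasing and at least }1.
\end{equation}
By Young's inequality, \eqref{dini} implies $\sum_{k\ge0}\eps_k^q<\infty$.

Given $a\in(0,1)$ and $l\in\Z$, let $B_l=[a-2^{-l},a+2^{-l}]$, and let $[F]_l$ be the mean of $F$ over $B_l$. Define
\[
|F|_l=[F^2]_l^{1/2},\qquad \osc_lF=\big|F-[F]_l\big|_l,\qquad N_k^p(F)=\sup_{l\le k}2^{-p\delta(k-l)}|F|_l.
\]
Note that $N_k^p$ decreases in $p$. Since $|[F]_{i+1}-[F]_i|\le\sqrt2\osc_iF$, we have, for $k\ge0$ and $l\le k$,
\begin{equation}\label{telescope}
\big|F-[F]_k\big|_l\le C\sum_{i=l}^k\osc_iF,\qquad |F|_k\le|F|_0+C\sum_{i=0}^k\osc_iF.
\end{equation}

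We shall use an elementary bound. Let $h$ be supported in $[i-4,i+4]$ and have a bounded weak derivative of order $n_H$. Then $\int\cD^\gamma h=0$, and for $0<|x-x'|\le2$,
\begin{equation}\label{onevar}
|\cD^\gamma h(x)|+\frac{|\cD^\gamma h(x)-\cD^\gamma h(x')|}{|x-x'|^{4\delta}}\le C\norm{h^{(n_H)}}_\infty(1+|x-i|)^{-1-\gamma}.
\end{equation}
Near the support this follows from $\cD^\gamma h=\cI^{n_H-\gamma}h^{(n_H)}$. Away from it, use
\begin{equation}\label{far}
\cD^\gamma h(x)=\frac1{\Gamma(-\gamma)}\int(x-y)_+^{-1-\gamma}h(y)\,\dif y,
\end{equation}
where the right side is zero if $\gamma=1$. The integral of $\cD^\gamma h$ vanishes because its primitive is $O(x^{-\gamma})$ at $+\infty$.

\begin{lemma}\label{CZ}
Let $\Psi_l$, $l\ge0$, be symmetric functions supported in $\{x,y\ge0,\ |x-y|\le3\}$. Suppose that their derivatives of order at most $n_H$ in each variable are continuous and uniformly bounded. Let $K_l$ be the operator on $L^2(\R)$ with kernel
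\[
k_l(s,t)=\omega_l2^l(\cD_x^\gamma\cD_y^\gamma\Psi_l)(2^ls,2^lt).
\]
Then $K^0=\sum_lK_l$ converges in operator norm, and $\osc_k(K^0F)\le C\eps_kN_k^3(F)$ for $k\ge0$.
\end{lemma}

\begin{proof}
Split $\Psi_l$ by a smooth partition of unity in $x$ into pieces supported in the squares $[i-4,i+4]^2$. Apply \eqref{onevar} in each variable and sum over $i$. We find that $k_l$ has integral zero in each variable, and that for $|s-s'|\le2^{1-l}$,
\begin{equation}\label{kl}
|k_l(s,t)|+\frac{|k_l(s,t)-k_l(s',t)|}{(2^l|s-s'|)^{4\delta}}\le C\omega_l2^l(1+2^l|t-s|)^{-1-\gamma}.
\end{equation}

For $l\le l'$, the kernel of $K_lK_{l'}$ is $\int(k_l(s,u)-k_l(s,t))k_{l'}(u,t)\,\dif u$. By \eqref{kl},
\[
\int|k_l(s,u)-k_l(s,t)|\,\dif s\le C\omega_l(2^l|u-t|)^{4\delta}.
\]
Since $4\delta<\gamma$, that kernel has $L^1(\dif s)$ norm at most $C\omega_l\omega_{l'}2^{-4\delta(l'-l)}$. Its $L^1(\dif t)$ norm is at most $C\omega_l\omega_{l'}$. Schur's test gives $\norm{K_lK_{l'}}\le C\omega_l\omega_{l'}2^{-2\delta|l-l'|}$. The $K_l$ are self-adjoint, so the Cotlar--Stein lemma \cite[Chapter VII]{Stein} shows that every finite sum of $K_l$ with $l>k$ has norm at most $C\omega_k$. This proves the convergence.

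Now let $s,s'\in B_k$. For $l\le k$, \eqref{kl} gives
\[
|K_lF(s)-K_lF(s')|\le C\omega_l2^{-4\delta(k-l)}\sum_{i\le l}2^{-\gamma(l-i)}|F|_i\le C\omega_l2^{-\delta(k-l)}N_k^3(F).
\]
For $l>k$, write $F=F'+F''$ with $F'=F\one_{B_{k-1}}$. The norm bound above and \eqref{kl} give, respectively,
\[
\Big|\sum_{l>k}K_lF'\Big|_k\le C\omega_kN_k^3(F),\qquad |K_lF''(s)|\le C\omega_k2^{-\gamma(l-k)}N_k^3(F).
\]
Summing over $l$ proves the lemma.
\end{proof}

Until the end of Subsection~\ref{subclock}, $G$ satisfies Hypotheses~\ref{hypE} and \ref{hypD}, and $J\subset(0,1)$ is a compact interval. Constants may depend on $J$.

\begin{proposition}\label{oscprop}
For all $a\in J$, $k\in\Z$ and $F\in L^2[0,1]$,
\begin{equation}\label{osc}
\osc_k(KF)\le C\eps_kN_k^3(F).
\end{equation}
If $G=B^H$, then $K$ is bounded from $L^2[0,1]$ into the H\"older space $C^{4\delta}(J)$.
\end{proposition}

\begin{proof}
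Choose $\eta\in C_c^\infty(\frac12,2)$ with $\sum_{l\ge0}\eta(2^lr)=1$ on $(0,1]$.

\emph{Step 1.} Suppose that $h\in C[0,1]$ satisfies $|h^{(i)}(s)|\le s^{\beta-i}$ on $(0,1)$ for $1\le i\le n_H$. We claim that, for step functions $f$,
\begin{equation}\label{CM}
\Big|\int h\,\dif\nu_f\Big|\le C\norm{Uf}.
\end{equation}
As $\nu_f$ has mass zero, we may assume $h(0)=0$. Extend $h$ to $[1,2]$ by its Taylor polynomial of degree $n_H-1$ at $1$. By \eqref{onevar} and scaling,
\[
\norm{\cD^\gamma(h\,\eta(2^l\cdot))}\le C2^{-l(\beta-H)}.
\]
These bounds are summable, so \eqref{duality} gives \eqref{CM}.

\emph{Step 2.} By density it suffices to take $F=Uf$ with $f$ a step function. From \eqref{inner} and \eqref{duality}, for $t\in[0,1]$,
\begin{equation}\label{IKF}
c_H\cI^\gamma KF(t)=\frac12\int\big(\Phi(s,t)-\Phi(s,0)\big)\nu_f(\dif s)+\int_{-\infty}^0\bar Uf(u)\,\bar U\one_{[0,t]}(u)\,\dif u.
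\end{equation}
Let $J_1\subset(0,1)$ be a compact interval containing $J$ in its interior. Let $\chi\in C_c^\infty(0,1)$ equal $1$ near $J_1$, and define $\Psi_l$ by
\[
\chi(s)\chi(t)\eta(2^l|t-s|)\Phi(s,t)=\omega_l2^{-2Hl}\Psi_l(2^ls,2^lt).
\]
By \eqref{Dbound}, Lemma~\ref{CZ} applies. The left side equals $\cI_s^\gamma\cI_t^\gamma k_l$, because $2\gamma-2H=1$. Summing over $l$ and using \eqref{duality}, we obtain
\[
\int\chi(s)\chi(t)\Phi(s,t)\,\nu_f(\dif s)=-c_H^{-1}\cI^\gamma K^0F(t).
\]

Put $z=\cI^\gamma\big(KF+\frac12c_H^{-2}K^0F\big)$ on $[0,1]$. Then $|z|\le C\norm F$. By \eqref{IKF}, for $t\in J_1$,
\[
c_Hz(t)=\text{const}+\frac12\int(1-\chi(s))\Phi(s,t)\,\nu_f(\dif s)+\int_{-\infty}^0\bar Uf(u)\,\bar U\one_{[0,t]}(u)\,\dif u.
\]
Differentiate $j$ times in $t$, where $1\le j\le n_H$. This is legitimate also at the atoms $s=0,1$, since by \eqref{Dbound} the function $\partial_t^j\Phi(s,t)$ converges uniformly on $J_1$ as $s$ tends to $0$ or $1$. The derivative of the first integral is $O(\norm F)$ by \eqref{Dbound} and \eqref{CM}. That of the second is $O(\norm F)$ by the Cauchy--Schwarz inequality. Hence $\norm z_{C^{n_H}(J_1)}\le C\norm F$.

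Take a smooth $\chi_1$ supported in the interior of $J_1$ and equal to $1$ near $J$. Apply \eqref{onevar} to $\chi_1z$ and \eqref{far} to $(1-\chi_1)z$. On a neighborhood of $J$ we get
\[
KF=-\tfrac12c_H^{-2}K^0F+\cD^\gamma z,\qquad \norm{\cD^\gamma z}_{C^{4\delta}}\le C\norm F.
\]
If $G=B^H$, then $K^0=0$, which proves the last assertion.

In general $2^{-4\delta k}\norm F\le C\eps_kN_k^3(F)$ for $k\ge0$. So Lemma~\ref{CZ} gives \eqref{osc} for all $k\ge k_0$, with $k_0$ depending on $J$. For $k<k_0$ we have $|KF|_k\le C2^{k/2}\norm F\le CN_k^3(F)$, and $\eps_k$ is bounded below.
\end{proof}

For $a\in J$ and $k\ge0$, and for $F$ locally square integrable on $\R$, define
\[
\cT F=K(\one_{[0,a]}F)-[K(\one_{[0,a]}F)]_k.
\]

\begin{lemma}\label{conseq}
For $p=1,2,3$,
\begin{equation}\label{Tbound}
N_k^{p+1}(\cT F)\le C\eps_kN_k^p(F).
\end{equation}
If $v\in L^2[0,1]$ is supported in $B_k$ and $t\in[0,1]$, then
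\begin{equation}\label{local}
\norm{Kv}\le C\eps_k\norm v,\qquad \norm{K(\one_{[0,t]}Kv)}\le C\eps_k^2\norm v.
\end{equation}
\end{lemma}

\begin{proof}
For $i\le k$, \eqref{epsreg} gives $\eps_iN_i^3(F)\le2^{(p+1)\delta(k-i)}\eps_kN_k^p(F)$. Together with \eqref{osc} and \eqref{telescope}, this proves \eqref{Tbound}.

Let $F\in L^2[0,1]$ have norm $1$, so that $N_i^3(F)\le2^{i/2}$. By \eqref{telescope}, \eqref{osc} and \eqref{epsreg},
\[
|KF|_k\le C+C\sum_{i=0}^k\eps_i2^{i/2}\le C\eps_k2^{k/2}.
\]
The final bound is trivial for negative $k$. Hence $F_1=\one_{[0,t]}KF$ satisfies $N_i^3(F_1)\le C\eps_i2^{i/2}$. As $2\delta<\frac12$, the same argument gives $|KF_1|_k\le C\eps_k^22^{k/2}$. The inequalities \eqref{local} are the adjoints of these two bounds.
\end{proof}

\subsection{The clock on a small interval}\label{subclock}

Define
\[
\Theta_1(t)=\innp{K\one_{[0,t]},\one_{[0,t]}},\qquad \Theta_2(t)=\int_0^t\big(K\one_{[0,t]}(s)\big)^2\dif s.
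\]
For $I=[a,b)$, let
\[
\Delta_I\Theta=\frac{\Theta(a)-2\Theta(\frac{a+b}2)+\Theta(b)}{b-a}.
\]
We write $Q^*$ for the interval concentric with $Q$ and three times as long.

\begin{proposition}\label{clock}
Let $Q\subset J$ belong to $\sD_n$, where $n$ is large enough in terms of $J$. Then $x_Q=\Pi(Q)A^{-1}\one_{Q^*}$ is cyclic for $\Pi(Q)\FH$, and $\tau=\tau_{x_Q}$ charges every dyadic subinterval of $Q$. Uniformly over $I\in\sD_k$ with $I\subset Q$, the numbers \eqref{dI} satisfy
\begin{equation}\label{order1}
d_I=O(\eps_k),\qquad d_I=\Delta_I\Theta_1+O(\eps_k^2).
\end{equation}
If moreover $\Delta_I\Theta_1=O(2^{-k})$ uniformly over these intervals, then
\begin{equation}\label{order2}
d_I=O(\eps_k^2),\qquad d_I=-\Delta_I\Theta_2+O(\eps_k^3).
\end{equation}
The implied constants may depend on $Q$.
\end{proposition}

\begin{proof}
Let $A_t$ and $K_t$ be the compressions of $A$ and $K$ to $L^2[0,t]$. The operators $A_t$ and $A_t^{-1}$ are bounded uniformly in $t$.

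\emph{Step 1: the Wiener--Hopf equation.} For a datum $\varphi\in L^2[0,1]$, put
\[
g_t=\Pi_tA^{-1}\varphi=A_t^{-1}(\one_{[0,t]}\varphi).
\]
Fix $a\in Q$ and let $u=\varphi-Kg_a$. Then $u=g_a$ on $[0,a]$, so
\begin{equation}\label{WH}
u=\varphi-K(\one_{[0,a]}u).
\end{equation}
For $t>a$ we have $A_t(g_t-g_a)=\one_{[a,t]}u$. Therefore
\begin{equation}\label{energy}
\tau_{A^{-1}\varphi}[a,t]=\innp{A_t^{-1}v,v}\asymp\norm v^2,\qquad v=\one_{[a,t]}u.
\end{equation}

\emph{Step 2: $u$ is nearly constant at every small scale.} Let $\varphi=\one_{Q^*}+h$. Here $h$ is a function on $[0,1]$ whose supremum norm and Lipschitz constant are small enough in terms of $Q$. Put $m_k=[u]_k$. We claim that, for all $k\ge n$,
\begin{equation}\label{cone}
N_k^1(u)\le2m_k,\qquad m_k\ge\tfrac142^{-\delta(k-n)},\qquad |u-m_k|_k\le C_1\eps_km_k,
\end{equation}
where $C_1$ does not depend on $Q$, $a$ or $k$.

First let $h=0$, and put $v_0=\one_{[0,a]}\varphi$. Then $g_a=v_0-A_a^{-1}K_av_0$, and $v_0$ is supported in $B_{n-1}$. By \eqref{local},
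\[
\norm{u-\one_{Q^*}}=\norm{Kg_a}\le C\norm{Kv_0}\le C\eps_n2^{-n/2}.
\]
By linearity, $\norm{u-\one_{Q^*}}\le C\eps_n2^{-n/2}$ also for small $h$. Since $B_n\subset Q^*$, we get $m_n\ge1-C\eps_n\ge\frac34$ and $N_n^1(u)\le1+C\eps_n\le2m_n$ when $n$ is large.

Suppose that the first inequality in \eqref{cone} holds for some $k\ge n$. The second follows, because $N_k^1(u)\ge2^{-\delta(k-n)}m_n$. In particular $\eps_km_k\ge\frac142^{-2\delta k}$. Thus $\osc_k\varphi\le\eps_km_k$ if the Lipschitz constant of $h$ is at most $\frac18$. The third inequality now follows from \eqref{WH} and \eqref{osc}. It gives $|u-m_k|_{k+1}\le\sqrt2C_1\eps_km_k$, and hence
\[
m_{k+1}\ge(1-\sqrt2C_1\eps_k)m_k,\qquad N_{k+1}^1(u)\le\max\{2^{1-\delta},1+\sqrt2C_1\eps_k\}\,m_k.
\]
If $\sup_{k\ge n}\eps_k$ is small enough, then $N_{k+1}^1(u)\le2m_{k+1}$. This proves \eqref{cone} by induction.

Take $h=0$ and $I=[a,a+2^{-k})\subset Q$. For large $n$, \eqref{energy} and \eqref{cone} give $\tau(I)\asymp m_k^2|I|>0$.

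\emph{Step 3: cyclicity.} Let $I\in\sD_k$, $I\subset Q$, have left endpoint $a$. Let $u^0$ and $u^h$ solve \eqref{WH} for the data $\one_{Q^*}$ and $h$. Let $m^0$ and $m^h$ be their means over $B_k$. Applying \eqref{cone} to $u^0\pm u^h$ gives
\[
|m^h|\le m^0,\qquad |u^h-m^h|_k\le C\eps_km^0.
\]
With $c_I=m^h/m^0$, it follows that $|u^h-c_Iu^0|_k\le C\eps_km^0$. By \eqref{energy} for the datum $h-c_I\one_{Q^*}$,
\[
\norm{\Pi(I)A^{-1}h-c_I\Pi(I)x_Q}_A^2\le C\eps_k^2\,\tau(I).
\]
Sum over $I$ and let $k\to\infty$. We see that $\Pi(Q)A^{-1}h$ lies in the closed span of the vectors $\Pi(B)x_Q$. Multiples of the admissible functions $h$ are dense in $L^2[0,1]$, so $x_Q$ is cyclic.

\emph{Step 4: expansion.} Let $\varphi=\one_{Q^*}$ and let $I$, $a$ be as in Step 3. Write $m=m_k$ and $\eps=\eps_k$. Constants may now depend on $Q$. Equation \eqref{WH} says that
\[
u-m=(\varphi-1)-\cT u.
\]
The function $\varphi-1$ vanishes on $B_n$. By \eqref{epsreg} and \eqref{cone},
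\[
N_k^p(\varphi-1)\le2^{-p\delta(k-n)}\le C\eps^{p-1}m.
\]
Start from $N_k^1(u)\le2m$ and use \eqref{Tbound} three times. This gives successively
\begin{gather*}
N_k^2(u-m)\le C\eps m,\qquad N_k^3(u-m+m\cT1)\le C\eps^2m,\\
\big|u-m(1-\cT1+\cT^21)\big|_k\le C\eps^3m.
\end{gather*}
Also $|\cT1|_k\le C\eps$ and $|\cT^21|_k\le C\eps^2$.

Let $t\in\bar I$ and $e=\one_{[a,t]}$. Insert the expansion of $u$ and the identity
\[
A_t^{-1}=\Id-K_t+K_t^2-K_t^2A_t^{-1}K_t
\]
into \eqref{energy}. Using \eqref{local}, we obtain
\begin{equation}\label{expansion}
m^{-2}\tau[a,t]=(t-a)+S_1(t)+S_2(t)+O(\eps^3|I|),
\end{equation}
where
\begin{align*}
S_1(t)&=-2\innp{\cT1,e}-\innp{Ke,e}=O(\eps|I|),\\
S_2(t)&=\innp{(\cT1)^2+2\cT^21,e}+2\innp{Ke,e\,\cT1}+\int_0^t(Ke)^2=O(\eps^2|I|).
\end{align*}
Put $y=K\one_{[0,a]}$ and $\kappa=[y]_k$. Then $\cT1=y-\kappa$ and $\cT^21=K(\one_{[0,a]}y)-\kappa y+\text{const}$. On the other hand,
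\begin{align}
\Theta_1(t)-\Theta_1(a)&=2\innp{y,e}+\innp{Ke,e},\label{theta1}\\
\Theta_2(t)-\Theta_2(a)&=\innp{y^2,e}+2\int_0^ty\,Ke+\int_0^t(Ke)^2.\notag
\end{align}
Substitution shows that, up to affine functions of $t$,
\[
S_1=-\Theta_1,\qquad S_2=\Theta_2-2\kappa\Theta_1.
\]

Now apply $-\Delta_I$ to \eqref{expansion}. Since $\tau(I)=m^2|I|(1+O(\eps))$, the left side becomes $d_I(1+O(\eps))$. Thus
\[
d_I(1+O(\eps))=\Delta_I\Theta_1+\big(2\kappa\Delta_I\Theta_1-\Delta_I\Theta_2\big)+O(\eps^3).
\]
The first term on the right is $O(\eps)$ and the bracket is $O(\eps^2)$. This proves \eqref{order1}.

Finally, $|\kappa|\le C2^{k/2}$. If $\Delta_I\Theta_1=O(2^{-k})$, then $(1+2\kappa)\Delta_I\Theta_1=O(2^{-k/2})=O(\eps^3)$, and \eqref{order2} follows.
\end{proof}

\subsection{The singular examples}\label{subex}

In the next three statements, $\omega$ is slowly varying and $G$ is the process of Example~\ref{exmixed}. Since $w_{j+1}/w_j\to1$, for every $b>0$ we have
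\begin{equation}\label{slow}
w_i\le C_b2^{b|i-j|}w_j.
\end{equation}
In particular $\eps_k=O(w_k)$, and $2^{-bk}=o(w_k^2)$ for every $b>0$.

\begin{proposition}\label{exhyp}
The process $G$ satisfies Hypothesis~\ref{hypE}. It satisfies \eqref{Dbound} for derivatives of every order, with $\beta=\min\{1,2H\}$.
\end{proposition}

\begin{proof}
Put $\phi_{ji}=2^{j/2}(\cD^\gamma\psi)(2^j\cdot-i)$. By \eqref{duality},
\begin{equation}\label{exnorm}
\norm f_{\FH}^2=\norm f_{\FH_1}^2+c_H^{-2}\sum_{j\in L\N}w_j\sum_{i\ge0}\innp{\phi_{ji},Uf}^2.
\end{equation}
Apply Lemma~\ref{CZ} with $\Psi_j(x,y)=(w_j/\omega_j)\sum_{i\ge0}\psi(x-i)\psi(y-i)$ for $j\in L\N$, and $\Psi_j=0$ otherwise. It bounds the double sum by $C\norm{Uf}^2$. This is Hypothesis~\ref{hypE}.

Next,
\[
\Phi(s,t)=\sum_{j\in L\N}w_j2^{-2Hj}\,\Xi(2^js,2^jt),\qquad \Xi(x,y)=\sum_{i\ge0}\big(\psi(x-i)-\psi(y-i)\big)^2.
\]
Let $r=t-s>0$. A derivative of $\Xi$ of total order $n$ is $O(|x-y|^{(2-n)_+})$. By \eqref{slow}, the terms with $2^jr\le3$ contribute $O(\omega(r)r^{2H-n})$ to the corresponding derivative of $\Phi$.

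The function $\zeta=\sum_{i\ge0}\psi(\cdot-i)^2$ is smooth, vanishes on $(-\infty,0]$ and equals $1$ on $[2,\infty)$. For $2^jr>3$ we have $\Xi(2^js,2^jt)=1+\zeta(2^js)$. These terms contribute $O(\omega(r)r^{2H})$ to $\Phi$, and nothing to any derivative involving $t$.

They contribute to $\partial_s^i\Phi$, $i\ge1$, only when $2^js\le2$. In that case $s<r$, so $r\ge t/2\ge c/2$. Since $|\zeta^{(i)}(x)|\le Cx^2$, their total is $O(s^{2H-i})$. This is within the bound \eqref{Dbound}.
\end{proof}

We associate a smooth $1$-periodic function $p$ with $\psi$. For $H\ne\frac12$, let
\[
\rho(x)=\int_{-\infty}^x\cD^\gamma\psi=\frac1{\Gamma(2-\gamma)}\int(x-y)_+^{1-\gamma}\psi'(y)\,\dif y,\qquad p(x)=\sum_{i\in\Z}\rho(x-i)^2.
\]
The function $\rho$ is smooth and vanishes on $(-\infty,0]$, and $\rho^{(n)}(x)=O(x^{-\gamma-n})$ at $+\infty$. For $H=\frac12$, let
\[
r(y,x)=\sum_{i\in\Z}\psi'(y-i)\psi(x-i),\qquad p(x)=\int_{-\infty}^xr(y,x)^2\,\dif y.
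\]

\begin{lemma}\label{choice}
For every $H\in(0,1)$, the function $\psi$ can be chosen so that $p(0)\ne p(\frac12)$.
\end{lemma}

\begin{proof}
Let $0<\ell<\frac14$. Take a smooth nondecreasing function $\vartheta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $\pi/2$ on $[\ell,\infty)$. Put
\[
\psi_0(x)=\sin\vartheta(x)\cos\vartheta(x-1).
\]
It is supported in $[0,1+\ell]$, and $\sum_i\psi_0(x-i)^2\equiv1$. Let $p_0$ be the associated periodic function. It suffices to find $x_0\in(0,\frac12)$ with $p_0(x_0)\ne p_0(x_0+\frac12)$, since we may then take $\psi=\psi_0(\cdot+x_0-1)$.

Let $H\ne\frac12$ and $b=\frac12-H$. As $\ell\to0$, the measure $\psi_0'(y)\dif y$ tends weakly to $\delta_0-\delta_1$, with bounded total variation and support shrinking to $\{0,1\}$. By dominated convergence, for each $x\in(0,1)$,
\[
\Gamma(2-\gamma)^2p_0(x)\longrightarrow x^{2b}+\big((1+x)^b-x^b\big)^2+\sum_{i\ge1}\big((x+i+1)^b-(x+i)^b\big)^2.
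\]
The limit is smooth near $\frac12$. Near $0$ it equals $2x^{2b}-2x^b(1+x)^b$ plus a smooth function. This is not Lipschitz, since $0<|b|<\frac12$. Hence the limit takes different values at some $x_0$ and $x_0+\frac12$, and so does $p_0$ when $\ell$ is small.

Let $H=\frac12$. On $[\ell,1]$ we have $p_0=\Lambda:=\int_0^\ell(\psi_0')^2$. For $0<x<\ell$,
\begin{align*}
p_0(x)&=\Lambda\cos^2\vartheta(x)+\int_0^x\vartheta'(y)^2\sin^2\big(\vartheta(x)-\vartheta(y)\big)\dif y\\
&\le\Lambda\cos^2\vartheta(x)+\sin^2\vartheta(x)\int_0^x\vartheta'(y)^2\dif y.
\end{align*}
This is less than $\Lambda=p_0(x+\frac12)$ for small $x>0$.
\end{proof}

\begin{proposition}\label{lower}
Choose $\psi$ as in Lemma~\ref{choice}, and then $L$ large enough. There is $c_0>0$ with the following property. For each interval $Q$ as in Proposition~\ref{clock} and all large $k\in L\N$,
\[
|d_I|\ge c_0\,w_k^{q/2}\qquad\text{for every }I\in\sD_k\text{ with }I\subset Q.
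\]
\end{proposition}

\begin{proof}
The indices $j,k,l$ range over $L\N$. Consider
\[
P(t)=\sum_jw_j^{q/2}2^{-j}p(2^jt).
\]
In $\Delta_IP$, the terms with $j>k$ vanish by periodicity. The term $j=k$ equals $2w_k^{q/2}(p(0)-p(\frac12))$. A term with $j<k$ is $O(w_j^{q/2}2^{j-k})$. By \eqref{slow},
\begin{equation}\label{DP}
\big|\Delta_IP-2w_k^{q/2}\big(p(0)-p(\tfrac12)\big)\big|\le C2^{-L/2}w_k^{q/2},
\end{equation}
where $C$ does not depend on $L$ or $Q$.

\emph{The case $H\ne\frac12$.} By \eqref{exnorm},
\[
\Theta_1(t)=\Theta_1^B(t)+c_H^{-2}P(t)-c_H^{-2}\sum_jw_j2^{-j}\sum_{i\ge1}\rho(2^jt+i)^2,
\]
where $\Theta_1^B$ is the function $\Theta_1$ of $B^H$. The $j$th term of the last series has second derivative $O(2^{-2\gamma j})$ on $Q$. That series therefore contributes $O(2^{-k})$ to $\Delta_I\Theta_1$.

By \eqref{theta1} and the last assertion of Proposition~\ref{oscprop}, $\Delta_I\Theta_1^B=O(2^{-4\delta k})$. Hence \eqref{order1} gives
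\[
d_I=c_H^{-2}\Delta_IP+o(w_k).
\]
Now apply \eqref{DP} with $L$ large.

\emph{The case $H=\frac12$.} Here $\Theta_1(t)=\sum_jw_j2^{-j}\zeta(2^jt)$ is smooth on $(0,1)$, so \eqref{order2} applies. By \eqref{exnorm},
\[
K\one_{[0,t]}(s)=\sum_jw_jr_j(s,t),\qquad r_j(s,t)=\sum_{i\ge0}\psi'(2^js-i)\psi(2^jt-i).
\]
Thus $\Theta_2=\sum_{l,j}w_lw_j\Theta^{lj}$, where $\Theta^{lj}(t)=\int_0^tr_l(s,t)r_j(s,t)\,\dif s$.

Choose $j_0$ such that $2^{j_0}t\ge3$ on $Q$. The terms with $l,j<j_0$ are smooth. For $j\ge j_0$ and $t\in\bar Q$ we have $r_j(s,t)=r(2^js,2^jt)$, so $\Theta^{jj}(t)=2^{-j}p(2^jt)$. The diagonal terms therefore add up to $P$ plus a smooth function.

For $l<j$ and $j\ge j_0$, use $\int_{-\infty}^xr(y,x)\,\dif y=1$ to write
\begin{gather*}
\Theta^{lj}(t)=2^{-j}r_l(t,t)+\widetilde\Theta^{lj}(t),\\
\widetilde\Theta^{lj}(t)=2^{-j}\int_0^3\big(r_l(t-2^{-j}z,t)-r_l(t,t)\big)\,r(2^jt-z,2^jt)\,\dif z.
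\end{gather*}
The function $r_l(t,t)=\frac12\zeta'(2^lt)$ vanishes on $Q$ for $l\ge j_0$. Hence the terms $w_lw_j2^{-j}r_l(t,t)$ add up to a smooth function.

The $n$th derivative in $t$ of the difference inside the integral is $O(2^{l-j}2^{ln})$. So $\widetilde\Theta^{lj}=O(2^{l-2j})$ and $(\widetilde\Theta^{lj})''=O(2^l)$, which gives
\[
|\Delta_I\widetilde\Theta^{lj}|\le C2^{l-j}2^{-|k-j|}.
\]
Since $l\le j-L$, \eqref{slow} bounds the total contribution of these terms by $C2^{-L/2}w_k^2$, with $C$ independent of $L$ and $Q$. By \eqref{order2},
\[
|d_I+\Delta_IP|\le C2^{-L/2}w_k^2+o(w_k^2).
\]
Again apply \eqref{DP} with $L$ large.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
(i) Every point of $(0,1)$ lies in a dyadic interval to which Proposition~\ref{clock} applies. The maximal such intervals $Q_1,Q_2,\dots$ partition $(0,1)$. Since $\Pi$ has no atoms,
\[
x=\sum_i2^{-i}\frac{x_{Q_i}}{\norm{x_{Q_i}}_A}
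\]
is cyclic for $\FH$. By Lemma~\ref{cyclic}, $G$ has an innovation. On each $Q_i$ its clock is a positive multiple of $\tau_{x_{Q_i}}$.

(ii) Fix one of the intervals $Q_i$. If $H\ne\frac12$, then $d_I=O(\eps_k)$ by \eqref{order1}. If $H=\frac12$, then $\Theta_1(t)=\Phi(0,t)$. By \eqref{Dbound}, $\partial_t^2\Phi(s,t)$ stays bounded for $t\in Q_i$ as $s\to0$, and $\Phi$ is continuous by Hypothesis~\ref{hypE}. Hence $\Delta_I\Theta_1=O(2^{-k})$, and $d_I=O(\eps_k^2)$ by \eqref{order2}.

In both cases $d_I^2=O(\eps_k^q)$, which is summable in $k$ under \eqref{dini}. By Lemma~\ref{kakutani}, the clock is equivalent to Lebesgue measure. Lemma~\ref{cyclic} gives a Brownian innovation.

(iii) Choose $\psi$ and $L$ as in Proposition~\ref{lower}. The hypotheses hold by Proposition~\ref{exhyp}. Since $(w_k)$ is nonincreasing and \eqref{dini} fails, $\sum_{k\in L\N}w_k^q=\infty$. By Proposition~\ref{lower} and Lemma~\ref{kakutani}, the clock is singular on each $Q_i$, and therefore on $[0,1]$. The last assertion follows from Lemma~\ref{cyclic}.
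\end{proof}

\end{document}
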